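# Counterfactual Corpora Outside the Donor Hull: The Query Cost of Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional synthetic control for text produces a counterfactual corpus of real documents for a language model to read. The construction needs the treated unit to lie in the convex hull of the donors. I ask what such a corpus costs when the treated unit lies only in their affine hull, so that some weights are negative. A black-box reader maps $m$ documents to one of finitely many reports, and the goal is a corpus on which its report has the counterfactual distribution, up to total variation $\varepsilon$. For every fixed, finitely supported configuration outside the convex hull, the necessary and sufficient number of calls to the reader, in the worst case over readers and over the coding of content as text, is
$$\exp\{m\kappa+\sqrt{mV}\,\Phi^{-1}(1-\varepsilon)+O(\log m)\}.$$
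Here $\kappa$ is the Kullback–Leibler divergence from the counterfactual to the hull, and $V$ is the variance of the corresponding log-likelihood ratio. Given the closest convex weights, any exponent above $\kappa$ is attainable with $O(m^2)$ documents, by fitting a surrogate reader while the donor labels are hidden. Without those convex weights, a sequence of linear programs attains any known upper bound on $\kappa$ with polynomially many documents.

## 1 Introduction

Synthetic control methods for text can deliver a counterfactual that is itself readable. Venugopal (2026) models the treated unit's untreated document distribution as a convex mixture of donor distributions.[1] A counterfactual corpus is obtained by repeatedly drawing a donor and then one of its documents. A large language model (LLM) reads this corpus and reports how the treated documents differ from it.

Convexity is what makes this sampling step possible, and it is restrictive. If a city discusses housing more than every donor does, no convex mixture reproduces it. An affine combination may still do so exactly.[2] The mean of any score assigned to a single document then remains easy to estimate. But an LLM reads many documents jointly, and a prompt cannot contain a negative number of documents.

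In this paper, I ask how many calls to the LLM are needed to assemble a corpus on which it behaves as it would on $m$ true counterfactual documents. The standard approach to signed mixtures samples with absolute weights and corrects the answer by a sign. For weights $w$, its cost grows as $\|w\|_1^{2m}$.[3]

I show that the correct exponent is the Kullback–Leibler divergence $\kappa$ from the counterfactual to the convex hull of the donors. For finitely supported distributions and finitely many reports, Theorem 3 determines the cost up to a polynomial factor, separately for each configuration. The cost is a worst case over readers and over recodings of the documents, so a procedure cannot rely on a prior understanding of the text.

To see the difference, suppose that some unobserved trait appears in 40% and 50% of the documents of two donors, and in 60% of the counterfactual documents, with text otherwise identically distributed given the trait. Then $w=(-1,2)$, and signed Monte Carlo has cost of order $9^m$. The optimal base is $e^\kappa\approx1.02$. Moving the first donor to 49% raises the signed Monte Carlo base to 441 and leaves $\kappa$ unchanged.

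The construction behind the upper bound also uses few documents. It hides the donor labels, fits a bounded surrogate to the reader, and only then applies the signed weights to the surrogate. Given the closest convex weights, $O(m^2)$ documents suffice for any exponent above $\kappa$, whatever the support size. In the worst case over configurations with given weights, order $m^2$ documents are necessary even with unlimited calls.

The closest earlier result is due to Feldman and Ghazi (2017), who build on Blum, Kalai, and Wasserman (2003). For a distribution bounded by $c$ times a reference distribution, they estimate the mean of a function of $m$ samples from about $c^{m}$ single-sample expectation queries, each of tolerance $O(1/m)$. They also give variants for weaker divergences, including Rényi divergences. Their bounds count expectation queries rather than evaluations of the function, and answering exponentially many such queries by a union bound takes order $m^3$ samples. The contributions here are a lower bound for every configuration, an upper bound matching it up to a polynomial factor, and the reduction to $m^2$ documents.[4] My second construction adapts their hybrid argument.

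Section 2 describes the setting, and Section 3 gives lower bounds. Section 4 presents the blinded construction and the exact cost. Section 5 removes the need to know the closest convex weights, and Section 6 concludes. Proofs are in the appendices.

[1] See Gunsilius (2023) for distributional synthetic control with scalar outcomes.

[2] Negative weights are familiar for scalar outcomes (Doudchenko and Imbens, 2016). Parallel trends in distributions (Roth and Sant'Anna, 2023) gives a counterfactual with known weights $(1,1,-1)$ on three observed cells, to which the results below also apply.

[3] See Pashayan, Wallman, and Bartlett (2015) and Temme, Bravyi, and Gambetta (2017). Liu and Cai (2025) and Onishi, Hahn, and Takagi (2026) extend the approach from estimation to sampling. Applied to an $m$-fold product with fixed $w$, the latter's bounds have the same exponential rate. Robert and Stoehr (2024) treat signed mixtures with known densities.

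[4] A Kullback–Leibler exponent also governs importance sampling with a *known* likelihood ratio (Chatterjee and Diaconis, 2018). The procedures here never evaluate or estimate that ratio. The form of the second-order term is familiar from Strassen (1962).

## 2 Setting & Identification

### 2.1 Affine Synthetic Control

There are $J=N-1$ donors, and unit $N$ is treated in period $T$. Documents belong to a countably infinite set $\mathcal X$ of strings. They are independent, and identically distributed within each unit-period cell. Every cell distribution is finitely supported, as it is when documents have bounded length. We write $\mathcal F_{it}(0)$ for the untreated distributions and $\mathcal W$ for the simplex in $\mathbb R^J$.

**Assumption AS** (Affine specification)**.** *There is $w\in\mathbb R^J$ with $\sum_iw_i=1$ such that $\mathcal F_{Nt}(0)=\sum_iw_i\mathcal F_{it}(0)$ for every $t$.*

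Let $F_i=\mathcal F_{iT}(0)$ and, for any $v\in\mathbb R^J$, let $F_v=\sum_iv_iF_i$. The counterfactual is the probability distribution $P_0=F_w$. We call $(F_1,\dots,F_J,w)$ a *configuration*. Its negative mass is $a=\sum_i\max(-w_i,0)$, so that $\|w\|_1=1+2a$.

Our constructions allow estimated weights. Throughout, $\beta\in(0,1/2]$ is an accuracy parameter.

**Assumption EW** (Estimated weights)**.** *The researcher has a vector $\widehat w$, fixed independently of the post-treatment documents, with $\|\widehat w-w\|_1\le\beta/m$. She also has a bound $B\ge\max(\|w\|_1,\|\widehat w\|_1)$.*

Such weights are obtained by dropping nonnegativity from the estimator of Venugopal (2026). Let $\mu_{it}$ and $\widehat\mu_{it}$ be the population and empirical mean embeddings for a fixed, bounded, positive definite kernel. Let $K^{\rm pre}_{\min}$ be the smallest pre-treatment cell size.

**Proposition 1** (Weight estimation)**.** *Suppose Assumption AS holds and the donor trajectories $(\mu_{it})_{t<T}$ are affinely independent. If $\widehat w$ minimizes $\sum_{t<T}\|\widehat\mu_{Nt}-\sum_iv_i\widehat\mu_{it}\|^2$ subject to $\sum_iv_i=1$, then $\|\widehat w-w\|_1=O_p((K^{\rm pre}_{\min})^{-1/2})$.*

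For a fixed panel and fixed $\beta$, Assumption EW therefore holds with any prescribed probability below one once the pre-treatment cells contain a sufficiently large multiple of $m^2$ documents. The failure probability is added to the error bounds below.

### 2.2 Readers & Procedures

A *reader* is a function $A:\mathcal X^m\to\{1,\dots,D\}$, where $D\ge2$. It could select a theme from a menu, or record whether an LLM's hypothesis concerns civility. The prompt, the treated corpus, and the random seed are held fixed and absorbed into $A$. Let $\pi$ be the distribution of $A(X_1,\dots,X_m)$ under $P_0^m$.

A *procedure* receives $K$ documents from each donor, evaluates $A$ on at most $q$ adaptively chosen corpora, and outputs a corpus $Y\in\mathcal X^m$. Its *error* is the total variation distance between $\pi$ and the distribution of $A(Y)$, taken over the donor documents and the procedure's randomness. Our lower bounds allow a procedure to invent documents. Our constructions use only donor documents.

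### 2.3 Distance to the Hull

Define
$$\kappa=\min_{v\in\mathcal W}\mathrm{KL}(P_0\,\|\,F_v),$$
and fix a minimizer $v^*$. Thus $\kappa=0$ exactly when $P_0$ is a convex mixture of the donors. Let $r^*=P_0/F_{v^*}$ on the support of $P_0$, and let $r^*=0$ elsewhere. Write
$$R=\prod_{j=1}^m r^*(X_j),\qquad V=\mathrm{Var}_{P_0}(\log r^*(X)).$$
The convex weights $v^+_i=\max(w_i,0)/(1+a)$ satisfy $P_0\le(1+a)F_{v^+}$. Hence $\kappa\le\log(1+a)$.

**Lemma 1** (Properties of the projection)**.** *Suppose Assumption AS holds.*

*(i) For every donor $i$, $\mathbb E_{F_i}[r^*]\le1$.*

*(ii) For every $\delta\in(0,1)$, $P_0^m\big(\log R>m\kappa+\sqrt m\,(a+\log(1/\delta))\big)\le\delta$.*

Part (i) is the known inequality for the reverse information projection (Li, 1999; Grünwald, de Heide, and Koolen, 2024).

## 3 Lower Bounds

A researcher who knew the probability of every string could sample from $P_0$ without calling the reader. To describe one who does not, we require procedures to work however content is coded as text.

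A *recoding* of a configuration assigns disjoint, finite, nonempty sets $C_x\subset\mathcal X$ to the documents $x$ in the donors' supports, and replaces each occurrence of $x$ by a uniform draw from $C_x$. One may think of $C_x$ as a set of paraphrases. Recoding preserves $w$, $v^*$, $\kappa$, and the distribution of $R$. In this section a procedure may depend on the original configuration, and may use any fixed embedding or kernel, but it is not told the recoding.

**Theorem 1** (Calls required)**.** *Fix a configuration and a procedure that uses $K<\infty$ documents per donor and at most $q$ calls. For every $\Lambda>0$, the supremum of its error over recodings and over readers with two reports is at least*
$$P_0^m(R\ge\Lambda)-\frac{q+1}{\Lambda}.$$

The difficult reader recognizes typical counterfactual corpora and gives the same answer to everything else. By Lemma 1(i), no choice of donors makes such a corpus easy to find.

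For example, let every positively weighted donor put mass $1/(1+a)$ on a document $x$ and the remainder on $x'$, and let the other donors put all their mass on $x'$. Then $P_0$ is the point mass at $x$, and $R=(1+a)^m$. Error at most $\varepsilon$ on all recodings and readers requires
$$q+1\ge(1-\varepsilon)(1+a)^m.\tag{1}$$

A standard two-point argument gives a benchmark for the number of documents.

**Proposition 2** (Documents required)**.** *Fix $w$ with $a>0$, and let $m\ge2$. If a procedure has error at most $1/4$ for every configuration with weights $w$ and every reader with two reports, then $JK\ge m^2a(1+a)/72$, whatever its number of calls.*

## 4 Blinded Construction & Exact Cost

### 4.1 The Construction

Choose $\gamma\in(0,1)$, a sampling design $v\in\mathcal W$ with $\min_iv_i\ge\gamma/J$, and a cap $\Lambda\ge1$. Set
$$n=\left\lceil\frac{4mJB^2D}{\gamma\beta^2}\right\rceil .$$
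For each position $j\le m$ and each $l\le n$, draw a donor label $I_{jl}\sim v$ and a fresh document $Z_{jl}$ from that donor.

An index $\ell\in\{1,\dots,n\}^m$ selects the corpus $Z_\ell=(Z_{1\ell_1},\dots,Z_{m\ell_m})$. Let $e(\ell)\in\mathbb R^D$ be the coordinate vector of its report. We write $\langle f\rangle=n^{-m}\sum_\ell f(\ell)$. An $m\times n$ array $u$ is identified with the function $u(\ell)=\prod_ju_{j\ell_j}$, and sums and products inside $\langle\cdot\rangle$ are operations on these functions.

Put $\omega_u(\ell)=\min(u(\ell),\Lambda)$. Let $\mathcal U$ be the set of arrays whose entries are multiples of $\beta/m$ in $[0,JB/\gamma]$ and which satisfy $\langle\omega_u\rangle\le1/\beta$. Finally, set
$$L=\left\lceil3\Lambda D^2\beta^{-3}\log(2D|\mathcal U|/\beta)\right\rceil.$$

1. **Call.** Draw $\ell^1,\dots,\ell^L$ independently and uniformly, and call the reader on the corresponding corpora. Let $H$ be the set of reports observed. For $u\in\mathcal U$, put $t_u=L^{-1}\sum_k\omega_u(\ell^k)e(\ell^k)$.

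2. **Fit without labels.** Among all maps $s$ from indices to the coordinate vectors of reports in $H$, choose one minimizing $\max_{u\in\mathcal U}\|\langle\omega_us\rangle-t_u\|_1$. Break ties by a fixed rule that does not use the donor labels.

3. **Unblind.** Put $S_{jl}=\widehat w_{I_{jl}}/v_{I_{jl}}$ and $\widehat\pi=\langle Ss\rangle$. Let $\widetilde\pi$ be a probability vector on $H$ closest to $\widehat\pi$ in the $1$-norm. Draw $h\sim\widetilde\pi$, and output a corpus from Step 1 whose report was $h$.

To see why this works, suppose $\widehat w=w$ and let $r=P_0/F_v$. Signed Monte Carlo is noisy because $\mathbb E|S_{jl}|=\|w\|_1>1$. In the average over *all* indices, the relevant quantity is instead
$$\mathbb E\big|\mathbb E[S_{jl}\mid Z_{jl}]\big|=\mathbb E[r(Z_{jl})]=1,$$
which equals one because $P_0$ is nonnegative. The complete average would take $n^m$ calls to the reader, but it takes none on the surrogate $s$.

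The surrogate may be wrong on most corpora. It needs to be right only when averaged against the unknown nonnegative array $(r(Z_{jl}))$, and Step 2 covers all candidates for that array at once. Hiding the labels prevents the surrogate's errors from correlating with the noise in $S$.[5]

**Theorem 2** (Blinded construction)**.** *Suppose Assumptions AS and EW hold, and let $r=P_0/F_v$. For every reader with $D$ reports, the construction has error at most*
$$P_0^m\Big(\prod_{j=1}^mr(X_j)>\Lambda\Big)+9\beta.$$
*It uses $mn$ documents and $L$ calls, where $L/\Lambda$ is bounded by a polynomial in $m,J,B,D,1/\gamma$ and $1/\beta$.*

The theorem counts calls and documents. It does not assert that Steps 2 and 3 can be computed efficiently.

[5] Replacing an array by one that agrees with it on product tests is the idea behind the cut approximations of Frieze and Kannan (1999). The variance calculation for the complete average follows Hoeffding (1948).

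### 4.2 The Exact Cost

Fix a configuration and $D\ge2$. Let $q^*(m,\varepsilon)$ be the least $q$ for which some procedure has error at most $\varepsilon$ for every recoding and every reader with $D$ reports. As in Section 3, the procedure may depend on the configuration and may use any finite number of documents. Let $\Phi$ be the standard normal distribution function.

**Theorem 3** (Exact cost)**.** *For every configuration with $\kappa>0$ and every $\varepsilon\in(0,1)$, as $m\to\infty$,*
$$\log q^*(m,\varepsilon)=m\kappa+\sqrt{mV}\,\Phi^{-1}(1-\varepsilon)+O(\log m).$$
*The upper bound is attained with polynomially many documents.*

A fixed loss in the exponent, however small, brings the number of documents down to order $m^2$.

**Corollary 1** (Few documents and few calls)**.** *Fix $J,B,D$ and $\varepsilon,\gamma\in(0,1)$, and suppose Assumptions AS and EW hold with $\beta=\varepsilon/10$. Error at most $\varepsilon$ is attainable for every reader with $O(m^2)$ documents and*

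*(i) $(1-\gamma)^{-m}\exp\{m\kappa+O(\sqrt m)\}$ calls, if $v^*$ and $\kappa$ are known;*

*(ii) $(1-\gamma)^{-m}(1+a)^m\,m^{O(1)}$ calls, if only $w$ is known.*

*The implied constants depend only on $J,B,D,\varepsilon,\gamma$.*

Over all configurations with given weights and $a>0$, and for $\varepsilon\le1/4$, part (ii) has the optimal order of documents by Proposition 2. At the same time, its exponent can be made arbitrarily close to the lower bound (1). For the difference-in-differences weights $(1,1,-1)$, the optimal worst-case base is 2, against 9 for signed Monte Carlo.

## 5 Construction Without the Projection

The weights $v^*$ depend on the full post-treatment distributions and will typically be unknown. In this section, we attain the leading exponent without them, at the price of more documents.

Let $\mathcal G=\{k/\sum_ik_i:k\in\{0,\dots,m\}^J,\ k\ne0\}$ be a grid of convex weights. We choose the output documents $x_1,\dots,x_m$ in turn, using new integer parameters $n,n',L$ specified in Appendix D. Step $j$ uses fresh documents, as follows.

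1. **Candidates.** For $l\le n$, draw a uniform donor label $I_l$ and a document $Z_l$ from that donor.

2. **Continuations.** For each position after $j$, take $n'$ documents from every donor. For each such position and each $v\in\mathcal G$, form a list of length $n'$ whose $b$th entry is the $b$th document of a donor drawn from $v$. For each $v$, draw $L$ continuations by selecting a uniform entry from each of its lists. Call all these continuations $Y^1,\dots,Y^M$, where $M=L|\mathcal G|$.

3. **Balance.** Call the reader on every $(x_1,\dots,x_{j-1},Z_l,Y^k)$, and let $e_{lk}$ be the coordinate vector of the report. Find a probability vector $\rho$ minimizing
$$\max_{k\le M}\Big\|\sum_{l\le n}\big(\rho_l-J\widehat w_{I_l}/n\big)e_{lk}\Big\|_1.\tag{2}$$
Set $x_j=Z_l$ with probability $\rho_l$.

Problem (2) is a linear program. It finds nonnegative weights that imitate the signed weights under every sampled continuation, so there is no need to know which continuations resemble $P_0$.

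**Theorem 4** (Sequential construction)**.** *Fix $J,B,D,\beta$, and let $m\ge2$ and $\bar\kappa\in[0,\log B]$. The parameters can be chosen from these quantities alone so that the construction uses $m^{O(1)}$ documents and $\exp\{m\bar\kappa+O(\sqrt m\log m)\}$ calls, and solves $m$ linear programs of size polynomial in the number of calls. Under Assumptions AS and EW, its error is at most $4\beta$ for every reader with $D$ reports whenever $\kappa\le\bar\kappa$.*

## 6 Conclusion

A counterfactual corpus tailored to a given reader can be built from real documents even when the treated unit lies outside the donor hull, provided that it lies in the affine hull and the reader has finitely many reports. For procedures that must handle every reader and every coding of the text, the exponential cost is set by the Kullback–Leibler distance to the hull.

The lower bound is a worst case, and a particular LLM with a well-chosen embedding may be much cheaper. It also concerns reproducing the counterfactual report. A researcher who needs only a contrast can move the negative donors to the treated side, obtaining two ordinary mixtures whose difference is $(P_1-P_0)/(1+a)$, where $P_1$ is the treated distribution.

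The polynomial factors in both constructions are large, and I make no claim about their performance at practical sample sizes. It remains open whether one procedure can combine the document count of Corollary 1 with the computation and adaptivity of Theorem 4.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Eliminate the last weight using the adding-up constraint, and call the remaining coordinates $\theta$. The objective is quadratic, with normal equations $\widehat G\theta=\widehat c$. The entries of $\widehat G$ and $\widehat c$ are finite sums of inner products of differences of empirical mean embeddings.

Boundedness of the kernel gives $\mathbb E\|\widehat\mu_{it}-\mu_{it}\|^2=O(1/K^{\rm pre}_{\min})$. Hence $\widehat G-G$ and $\widehat c-c$ are $O_p((K^{\rm pre}_{\min})^{-1/2})$, where $G$ and $c$ are the population counterparts. Affine independence makes $G$ positive definite, and Assumption AS implies that the true coordinates solve $G\theta=c$. The result follows by inverting $\widehat G$. □

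### A.2 Proof of Lemma 1

The divergence is lower semicontinuous in $v$ and finite at $v^+$. A minimizer therefore exists, and $F_{v^*}$ is positive on the support of $P_0$. The directional derivative at $v^*$ toward the $i$th vertex of $\mathcal W$ equals $1-\mathbb E_{F_i}[r^*]$. It is nonnegative, which proves (i).

For (ii), let $U=\log r^*(X)$ with $X\sim P_0$. By (i),
$$\mathbb E[e^U]=\sum_iw_i\mathbb E_{F_i}[r^*]\le1+a,\qquad\mathbb E[e^{-U}]=F_{v^*}(\operatorname{supp}P_0)\le1.$$
For $0\le\lambda\le1$, the exponential series and the inequality $1-|U|\le e^{-|U|}$ give
$$e^{\lambda U}\le1+\lambda U+\lambda^2(e^{|U|}-1-|U|)\le1+\lambda U+\lambda^2(e^U+e^{-U}-2).$$
Thus $\mathbb E[e^{\lambda U}]\le\exp(\lambda\kappa+a\lambda^2)$. Apply Markov's inequality to $R^\lambda$ with $\lambda=m^{-1/2}$. □

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $\mathcal X_0$ be the union of the donor supports, and let $Q$ be a large integer. Fix $\Omega\subset\mathcal X$ with $|\Omega|=Q^2$, and choose a uniformly random injection $\iota:\mathcal X_0\times\{1,\dots,Q\}\to\Omega$. Recode $x$ as $\iota(x,c)$, where the copy number $c$ is uniform. We call $x$ the *type* of $\iota(x,c)$.

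The reader $A_\iota$ accepts a corpus if it consists of $m$ distinct strings in the image of $\iota$ whose types satisfy $\prod_jr^*(x_j)\ge\Lambda$. Otherwise it rejects. For every $\iota$, its acceptance probability under the recoded counterfactual is at least
$$P_0^m(R\ge\Lambda)-m^2/Q.\tag{3}$$

Run the procedure on the recoded data, answering every call with a rejection. Counting the output, this produces at most $q+1$ corpora, determined by the observed strings and the procedure's randomness. If $A_\iota$ rejects all of them, the true run is identical and its output is rejected.

Let $E$ be the event that the $JK$ observed copy numbers are distinct. It is independent of the observed types, and $\Pr(E^c)\le(JK)^2/Q$. Given $E$ and the types, the observed strings form a uniformly random list of distinct elements of $\Omega$. Consequently, given $E$, the strings, and the procedure's randomness, the types are still independent, each with its donor's distribution.

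Under this conditioning, consider one of the $q+1$ corpora.

- If it repeats a string, it is rejected.
- If it contains an unobserved string, that string belongs to the image of $\iota$ with probability at most $|\mathcal X_0|Q/(Q^2-JK)$.
- Otherwise it consists of $m$ distinct observed strings. Lemma 1(i) gives $\mathbb E[\prod_jr^*(x_j)]\le1$, so it is accepted with probability at most $1/\Lambda$.

Averaged over $\iota$, the output of the true run is therefore accepted with probability at most $(q+1)/\Lambda+o(1)$ as $Q\to\infty$. Some fixed $\iota$ satisfies the same bound. Compare with (3) and let $Q\to\infty$. □

### B.2 Proof of Proposition 2

Use two documents, $x$ and $x'$. Positively weighted donors put mass $p_\theta=(a/2+\theta)/(1+a)$ on $x$, and all other donors put mass $1/2$ on $x$. Then $P_0(x)=\theta$.

Let the reader accept when $x$ appears in the corpus. Its acceptance probability is $0$ at $\theta=0$ and at least $1-e^{-2}$ at $\theta=2/m$. Error at most $1/4$ in both cases forces the two data distributions to have total variation distance at least $1/2-e^{-2}>1/3$.

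The divergence contributed by one document is at most
$$\frac{(p_{2/m}-p_0)^2}{p_0(1-p_0)}\le\frac{16}{m^2a(1+a)}.$$
Pinsker's inequality then gives $1/9\le8JK/(m^2a(1+a))$. □

## C Proofs for Section 4

### C.1 A Useful Lemma

**Lemma 2** (Variance of complete averages)**.** *Let $(Z_{jl},S_{jl})$, for $j\le m$ and $l\le n$, be independent copies of a pair $(Z,S)$.*

*(i) Suppose $\mathbb E[S^2]\le\sigma^2$. Put $\widehat r_{jl}=\mathbb E[S_{jl}\mid Z_{jl}]$ and $\nu=\mathbb E|\widehat r_{11}|$. Let the vectors $s(\ell)$ be functions of the array $(Z_{jl})$ and of independent randomness, with $\|s(\ell)\|_2\le1$. Then*
$$\mathbb E\|\langle Ss\rangle-\langle\widehat rs\rangle\|_2^2\le(\nu^2+\sigma^2/n)^m-\nu^{2m}.$$

*(ii) Suppose $r\ge0$, $\mathbb E[r(Z)]=1$, and $\mathbb E[r(Z)^2]\le\sigma^2$. If a fixed function $f$ satisfies $\|f(z)\|_2\le\prod_jr(z_j)$, then*
$$\mathbb E\|\langle f(Z_\ell)\rangle-\mathbb Ef(Z_\ell)\|_2^2\le(1+\sigma^2/n)^m-1.$$

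*Proof.* Expand each squared norm as an average over pairs $(\ell,\ell')$, and let $O=\{j:\ell_j=\ell'_j\}$. The fraction of pairs with a given $O$ is at most $n^{-|O|}$.

For (i), condition on the documents and the independent randomness. The vectors $s(\ell)$ are then fixed, and the $S_{jl}$ remain independent. The conditional covariance of $S(\ell)$ and $S(\ell')$ equals
$$\Big(\prod_{j\in O}\mathbb E[S_{j\ell_j}^2\mid Z_{j\ell_j}]-\prod_{j\in O}\widehat r_{j\ell_j}^{\,2}\Big)\prod_{j\notin O}\widehat r_{j\ell_j}\widehat r_{j\ell'_j}.$$
It vanishes if $O$ is empty. Otherwise its expected absolute value is at most $\sigma^{2|O|}\nu^{2(m-|O|)}$. Use $|s(\ell)^\top s(\ell')|\le1$ and sum over nonempty $O$.

For (ii), the term for $(\ell,\ell')$ vanishes if $O$ is empty. Otherwise it is at most $\mathbb E[f(Z_\ell)^\top f(Z_{\ell'})]\le\sigma^{2|O|}$. Sum in the same way. □

### C.2 Proof of Theorem 2

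The resource bounds follow from $\log|\mathcal U|\le mn\log(1+mJB/(\gamma\beta))$.

Write $\delta=P_0^m(\prod_jr(X_j)>\Lambda)$, and let $r$ also denote the array $r_{jl}=r(Z_{jl})$. Its entries lie in $[0,JB/\gamma]$ and have mean one. Let $u^0$ be this array rounded down to multiples of $\beta/m$.

*Accuracy of the calls.* Condition on the documents, and fix $u\in\mathcal U$ and a report $h$. The summands in the $h$th coordinate of $t_u$ are independent, lie in $[0,\Lambda]$, and have variance at most $\Lambda/\beta$. Bernstein's inequality gives
$$\Pr\big(|t_{u,h}-\langle\omega_ue_h\rangle|>\beta/D\big)\le2\exp\Big(-\frac{L\beta^3}{3\Lambda D^2}\Big)\le\frac{\beta}{D|\mathcal U|}.$$
Also, $\langle\omega_{u^0}\rangle\le\langle r\rangle$ and $\mathbb E\langle r\rangle=1$, so Markov's inequality gives $\Pr(u^0\notin\mathcal U)\le\beta$. Let $E$ be the event that $u^0\in\mathcal U$ and all the displayed deviations are at most $\beta/D$. Then $\Pr(E^c)\le2\beta$.

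*Accuracy of the surrogate.* Work on $E$. If $h\notin H$, then $t_{u,h}=0$, and so $\langle\omega_ue_h\rangle\le\beta/D$ for every $u\in\mathcal U$. Form $e'$ from $e$ by replacing every unobserved report with one fixed observed report. Then $\|\langle\omega_u(e'-e)\rangle\|_1\le2\beta$, so $e'$ is feasible in Step 2 with objective at most $3\beta$. It follows that $\|\langle\omega_u(s-e)\rangle\|_1\le4\beta$ for every $u\in\mathcal U$. Taking $u=u^0$ and using $0\le\omega_{u^0}\le r$, we obtain
$$\|\langle rs\rangle-\langle re\rangle\|_1\le4\beta+2\langle r-\omega_{u^0}\rangle\quad\text{on }E.\tag{4}$$
Pointwise, $r-\omega_{u^0}\le(r-\Lambda)_++(r-u^0)$. The first term has expectation at most $\delta$. The second has expectation at most $1-(1-\beta/m)^m\le\beta$. Hence
$$\mathbb E\langle r-\omega_{u^0}\rangle\le\delta+\beta.\tag{5}$$

*Accuracy of unblinding.* Put $\sigma^2=JB^2/\gamma$. Then $\mathbb E[S_{jl}^2]=\sum_i\widehat w_i^2/v_i\le\sigma^2$. Since $r_{jl}=\mathbb E[w_{I_{jl}}/v_{I_{jl}}\mid Z_{jl}]$, Jensen's inequality likewise gives $\mathbb E[r_{jl}^2]\le\sigma^2$. Moreover,
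$$\mathbb E|\widehat r_{jl}-r_{jl}|\le\|\widehat w-w\|_1\le\beta/m,$$
so $\nu\le1+\beta/m$.

The surrogate depends only on the documents and on the indices drawn in Step 1. Lemma 2(i) therefore applies to it. Lemma 2(ii) applies to $\langle re\rangle$, whose expectation is $\pi$. As $m\sigma^2/n\le\beta^2/(4D)$, both bounds in that lemma are at most
$$\frac{m\sigma^2}{n}\exp\Big(2\beta+\frac{m\sigma^2}{n}\Big)\le\frac{\beta^2}{D}.$$
By Cauchy–Schwarz,
$$\mathbb E\|\widehat\pi-\langle\widehat rs\rangle\|_1\le\beta,\qquad\mathbb E\|\langle re\rangle-\pi\|_1\le\beta.\tag{6}$$
Expanding the product gives $\mathbb E|\widehat r(\ell)-r(\ell)|\le(1+\beta/m)^m-1\le2\beta$. Consequently,
$$\mathbb E\|\widehat\pi-\langle rs\rangle\|_1\le3\beta.\tag{7}$$

*Combining the errors.* The vector $\langle rs\rangle$ is nonnegative, is supported on $H$, and has total mass $\langle r\rangle$. Its distance from the probability vectors on $H$ is thus $|\langle r\rangle-1|\le\|\langle re\rangle-\pi\|_1$. By the definition of $\widetilde\pi$ and the triangle inequality,
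$$\|\widetilde\pi-\pi\|_1\le2\|\widehat\pi-\langle rs\rangle\|_1+2\|\langle re\rangle-\pi\|_1+\|\langle rs\rangle-\langle re\rangle\|_1.$$
Equations (4)–(7) give $\mathbb E[\mathbf 1_E\|\widetilde\pi-\pi\|_1]\le2\delta+14\beta$. The report on the output corpus has distribution $\mathbb E[\widetilde\pi]$. The error is therefore at most $\delta+7\beta+\Pr(E^c)\le\delta+9\beta$. □

### C.3 Proof of Theorem 3

Put $\Lambda_\pm=\exp\{m\kappa+\sqrt{mV}\,\Phi^{-1}(1-\varepsilon)\pm C\}$. If $V>0$, the Berry–Esseen theorem shows that, for a sufficiently large constant $C$ and all large $m$,
$$P_0^m(R\ge\Lambda_-)\ge\varepsilon+m^{-1/2},\qquad P_0^m(R>\Lambda_+)\le\varepsilon-m^{-1/2}.$$
If $V=0$, then $R=e^{m\kappa}$ almost surely, and both inequalities hold for large $m$ with $C=1$.

Theorem 1 gives $q^*+1\ge m^{-1/2}\Lambda_-$. Since $\kappa>0$, this is the claimed lower bound.

For the upper bound, apply Theorem 2 with $\widehat w=w$, $\gamma=1/m$, $\beta=m^{-1/2}/9$, $v_i=(1-\gamma)v_i^*+\gamma/J$, and $\Lambda=4\Lambda_+$. Under every recoding, $\prod_jr(X_j)\le(1-1/m)^{-m}R\le4R$. The error is therefore at most $\varepsilon$, with $m^{O(1)}\Lambda_+$ calls and $m^{O(1)}$ documents. □

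### C.4 Proof of Corollary 1

Apply Theorem 2 with $v_i=(1-\gamma)v_i^\circ+\gamma/J$, so that $r\le(1-\gamma)^{-1}P_0/F_{v^\circ}$.

For (i), take $v^\circ=v^*$ and $\Lambda=(1-\gamma)^{-m}\exp\{m\kappa+\sqrt m(B+\log(10/\varepsilon))\}$. Since $a\le B$, Lemma 1(ii) bounds the tail probability by $\varepsilon/10$.

For (ii), take $v^\circ=v^+$ and $\Lambda=(1-\gamma)^{-m}(1+a)^m$. The tail probability is then zero. □

## D Proof for Section 5

### D.1 Proof of Theorem 4

*Parameters.* Set
$$\delta=\frac{\beta}{mJB},\qquad\Lambda=\exp\{J+m\bar\kappa+\sqrt m(B+\log(1/\delta))\},$$
$$L=\lceil2nD\Lambda/\delta^2\rceil,\qquad n'=\lceil4mnD(1+J)B/\delta^2\rceil.$$
Choose $n$ so that
$$\frac{JB}{\sqrt n}\Big(1+\sqrt{2\log(2^DM)}\Big)\le\frac\beta m.\tag{8}$$
Since $M\le L(m+1)^J$, we have $\log M\le\log n+O(m)$, and some $n=O(m^3)$ satisfies (8). There are $mnM$ calls and at most $m(n+mJn')$ documents, as claimed.

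*A good grid point.* Let $v\in\mathcal G$ correspond to $k_i=\lceil mv_i^*\rceil$, and put $r=P_0/F_v$. Then $v_i\ge mv_i^*/(m+J)$, so $r\le(1+J/m)r^*$. Lemma 1(ii) and the bound $\mathbb E_{P_0}[r^*]\le1+a\le B$ from its proof give
$$P_0^m\Big(\prod_jr(X_j)>\Lambda\Big)\le\delta,\qquad\mathbb E_{F_v}[r^2]\le(1+J)B.\tag{9}$$

*One step.* Let $\pi_j(x_1,\dots,x_j)$ be the distribution of the report when the remaining documents are drawn from $P_0$, so that $\pi_0=\pi$. Condition on the first $j-1$ steps, and write $g(z)=\pi_j(x_1,\dots,x_{j-1},z)$. Put $S_l=Jw_{I_l}$ and $c_l=\rho_l-S_l/n$. Then $\sum_l|c_l|\le2JB$. Because $\mathbb E[S_lg(Z_l)]=\mathbb E_{P_0}[g]$,
$$\mathbb E[\pi_j]-\pi_{j-1}=\mathbb E\Big[\sum_lc_lg(Z_l)\Big].\tag{10}$$

We first bound $\Delta=\max_k\|\sum_lc_le_{lk}\|_1$. Let $b_l=\mathbb E[S_l\mid Z_l]$. This is the density of $P_0$ relative to the uniform donor mixture, evaluated at $Z_l$, so it lies in $[0,JB]$ and has mean one. Let $\rho^0$ be the probability vector proportional to $(b_l)$, chosen arbitrarily if all $b_l$ vanish. Then
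$$\mathbb E\sum_l|\rho_l^0-b_l/n|=\mathbb E\Big|1-\frac1n\sum_lb_l\Big|\le\frac{JB}{\sqrt n}.$$
Given the candidates and the continuations, the variables $S_l-b_l$ are independent and centered, and each has range at most $2JB$. The $1$-norm is a maximum over $2^D$ sign vectors, so Hoeffding's maximal inequality gives
$$\mathbb E\max_k\Big\|\frac1n\sum_l(S_l-b_l)e_{lk}\Big\|_1\le JB\sqrt{\frac{2\log(2^DM)}{n}}.$$
Replacing $\widehat w$ by $w$ changes the objective (2), uniformly in $\rho$, by at most $(J/n)\sum_l|\widehat w_{I_l}-w_{I_l}|$, which has mean at most $\beta/m$. Comparing the minimizer $\rho$ with $\rho^0$ and using (8), we obtain
$$\mathbb E[\Delta\mid Y^1,\dots,Y^M]\le3\beta/m.\tag{11}$$

We next approximate $g$ using the $L$ continuations drawn for the good grid point $v$. For each of these, let $\omega_k=\min(\prod_tr(Y_t^k),\Lambda)$, and put
$$\widehat g_l=\frac1L\sum_k\omega_ke_{lk},\qquad\bar\omega=\frac1L\sum_k\omega_k.$$
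These quantities are used only in the analysis. Since $\mathbb E[\bar\omega]\le1$, (11) yields
$$\mathbb E\Big\|\sum_lc_l\widehat g_l\Big\|_1\le\mathbb E[\bar\omega\Delta]\le3\beta/m.\tag{12}$$

Now condition on the candidates. The bias of $\widehat g_l$ for $g(Z_l)$ has $1$-norm $\mathbb E(\prod_tr(Y_t)-\Lambda)_+$, where $Y\sim F_v^{m-j}$. By Jensen's inequality, this can only increase when the product is extended to $m$ independent factors. By (9), it is at most $\delta$.

The lists for $v$ consist of independent draws from $F_v$. Selecting continuations from the lists contributes at most $\Lambda/L$ to the total variance of $\widehat g_l$. By Lemma 2(ii) and (9), the lists themselves contribute at most $(1+(1+J)B/n')^m-1$. Each contribution is at most $\delta^2/(2nD)$. Bounding a maximum of squares by their sum and applying Cauchy–Schwarz gives
$$\mathbb E\max_l\|\widehat g_l-g(Z_l)\|_1\le\delta+\sqrt{nD\cdot\frac{\delta^2}{nD}}=2\delta.\tag{13}$$

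By (10), (12) and (13), $\|\mathbb E[\pi_j]-\pi_{j-1}\|_1\le3\beta/m+4JB\delta=7\beta/m$. Sum over the $m$ steps. Since $\pi_m$ is the point mass at the report on the output corpus, the total variation error is at most $7\beta/2\le4\beta$. □
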